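# Capacity of Gaussian Arbitrarily-Varying Fading Channels with Rate-Limited Leakage to the Jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong jammer that knows the fading gains of a Gaussian channel can forge a codeword, while one that is ignorant of them can only add noise. We treat the range between these extremes. A helper sees the whole i.i.d. gain sequence and any secret key, and passes $n\rho$ bits of its own choosing to a jammer that does not see the transmission. The receiver knows the gains, the power constraints hold in every block, and the error probability is averaged over messages.

We derive single-letter capacity formulas for a transmitter with no side information, with an unlimited key, or with causal or non-causal knowledge of atomless gains. They hold for all leakage rates $\rho>0$ and jammer powers $\Lambda$, except possibly at countably many points on each ray of the $(\rho,\Lambda)$ plane. The formulas contain a new term: forgery succeeds once the code rate plus the leakage rate exceeds a certain mutual information. We obtain closed forms for the keyed capacity without fading, and for the jammer power at which the capacity without transmitter side information vanishes under Gaussian gains. We also find, for every $\rho>0$, the capacity of every unconstrained discrete arbitrarily-varying channel with an unlimited but leaky key.

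## I. Introduction

A jammer can attack a wireless link in two ways. It can add noise, which lowers the rate, or it can send a counterfeit transmission, which may stop communication altogether. The second attack can be defeated when the receiver holds information that the jammer lacks, such as a secret key or the fading gains. Such information may leak, and this paper determines what a given amount of leakage costs.

The arbitrarily-varying channel (AVC) was introduced by Blackwell, Breiman and Thomasian [2], who found its capacity with a perfectly secret key. Ahlswede [3] showed that the keyless capacity either equals this value or is zero. Ericson [4] and Csiszár and Narayan [5] showed that it is zero exactly when the channel is *symmetrizable*, meaning that the jammer can imitate a codeword. For the Gaussian AVC, the keyed capacity was found in [6] and the keyless capacity in [7]. The latter vanishes once the jammer is as strong as the transmitter.

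Hosseinigoki and Kosut [1] added fast fading and found that it can play the role of the key. If the jammer does not know the gains, it is no worse than Gaussian noise, whatever its power. If it knows them and the transmitter does not, the capacity is zero as soon as the jammer matches the received signal power. Pereg and Steinberg [8] also studied fading coefficients known to all parties.

In these works, and in those on correlated sources [9] and state-aware jammers [10], the random resource is either hidden from the jammer or fully exposed. Partial knowledge has been studied for the *codeword*. Myopic jammers see it through a noisy channel [11]. Langberg [12] limits the number of error distributions among which a codeword-aware jammer may choose, and obtains lower bounds on capacity. In cryptography, the bounded-retrieval model lets an attacker learn any function of the key with bounded output length [13].

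We apply this last kind of restriction to the gains and the key. Our results are as follows.

- We give single-letter capacity formulas for four kinds of transmitter knowledge, valid outside a boundary set of parameters (Theorem 1).
- We show that the protection found in [1] is fragile. Without transmitter side information, any positive leakage rate lets a sufficiently strong jammer make the capacity zero. We find the exact threshold for Gaussian gains (Corollary 2).
- For unconstrained discrete AVCs with a leaky key, we give a formula that connects the capacities of [2] and [5] continuously (Theorem 3).

In [1] and [5], a symmetrizing attack on a given input distribution works at every positive rate or at none. Here it works *above a critical rate*. The helper does not care which message is forged, so a larger codebook gives it more targets and makes a forgery cheaper to describe.

Our converse combines symmetrization with rejection sampling [15], and is related in spirit to Simmons's bound on impersonation [14]. Our achievability proof builds on the codebook lemma and pairwise decoding test of [5]. Using one continuous gain as a key is an idea from [1].

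Sec. II gives the model and Sec. III the results. Sec. IV collects three lemmas, which are proved in the Appendix. Secs. V, VI and VII prove Theorem 1, Theorem 3 and Corollary 2.

*Notation:* Bold symbols are sequences of length $n$, and $\circ$ is the entrywise product. Logarithms have base 2, $C(x)=\frac12\log(1+x)$, and $|x|^+=\max\{x,0\}$. We write $\hat P$ for an empirical law. Laws carry the topology of weak convergence, with Prokhorov metric $d$.

## II. Problem Statement

The channel is
$$\mathbf Y=\mathbf G\circ\mathbf x+\mathbf S+\mathbf V .$$
The real gains $G_i$ are i.i.d. with law $P_G$, where $0<\mathbb EG^2<\infty$. The noise $V_i$ is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma^2>0$. The message $M$ is uniform on $\{1,\dots,N\}$, and $M,\mathbf G,\mathbf V$ are independent. We consider four types of encoder:

- (U) No side information: $\mathbf x(m)$.
- (K) A key: $\mathbf x(m,K)$, where $K$ is uniform on $[0,1]$ and independent of everything else.
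- (C) Causal knowledge of the gains: $x_i(m,G_1,\dots,G_i)$.
- (N) Non-causal knowledge of the gains: $\mathbf x(m,\mathbf G)$.

Let $\Omega=(\mathbf G,K)$ in case K, and $\Omega=\mathbf G$ otherwise. The decoder is a function $\Theta(\mathbf Y,\Omega)$. Every transmitted sequence satisfies $\|\mathbf x\|^2\le nP$.

A helper observes $\Omega$ and sends $n\rho$ bits to the jammer. Both know the code, and neither sees $M$ or $\mathbf V$. Thus a *strategy* consists of a set $\mathcal S$ of at most $2^{n\rho}$ signals, each with $\|\mathbf s\|^2\le n\Lambda$, and a measurable map $\Omega\mapsto\mathbf S\in\mathcal S$. We assume $P,\Lambda,\rho>0$. Both power constraints apply to every realization, whereas [1] imposes them in expectation on a party that knows the gains.

Let $P_e^{(n)}$ be the supremum of $\mathbb P\{\Theta(\mathbf Y,\Omega)\ne M\}$ over all strategies. Random mixtures of strategies do not increase it. A rate $R$ is achievable if there are codes with $N\ge2^{nR}$ and $P_e^{(n)}\to0$. The capacity $C_\alpha(\rho,\Lambda)$, for $\alpha\in\{\mathrm U,\mathrm K,\mathrm C,\mathrm N\}$, is the supremum of achievable rates.

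## III. Main Results

Let $\mathcal P$ be the set of inputs $X$, jointly distributed with $G\sim P_G$, such that $\mathbb EX^2\le P$. Let $\mathcal P_0$ consist of those independent of $G$.

Call a real random variable $S$ *feasible* if
$$\mathbb ES^2\le\Lambda,\qquad I(G;S)\le\rho .$$
A feasible $S$ is *noise-like* if $X\to G\to S$ is a Markov chain. It is a *forgery* if $X\to G\to S-GX$ is a Markov chain. With $V\sim\mathcal N(0,\sigma^2)$ independent of $(G,X,S)$ and $\inf\emptyset=\infty$, define
$$
\begin{aligned}
J(X)&=\inf_{S\text{ noise-like}} I(X;GX+S+V\mid G),\\
A(X)&=\inf_{S\text{ forgery}} I(G,X;S),\\
B(X)&=\inf_{S\text{ forgery}} I(G;S\mid X).
\end{aligned}
$$
With $\sup\emptyset=0$, put
$$
\begin{aligned}
F_{\mathrm U}&=\sup_{X\in\mathcal P_0:\ B(X)>\rho}\min\{J(X),\,|A(X)-\rho|^+\},\\
F_{\mathrm K}&=\sup_{X\in\mathcal P_0}\min\{J(X),\,|A(X)-\rho|^+\},\\
F_{\mathrm C}=F_{\mathrm N}&=\sup_{X\in\mathcal P}\min\{J(X),\,|A(X)-\rho|^+\}.
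\end{aligned}
$$

**Theorem 1.** *In cases C and N, assume that $P_G$ has no atoms. In all four cases,*
$$F_\alpha(\rho,\Lambda)\le C_\alpha(\rho,\Lambda)\le\lim_{t\uparrow1}F_\alpha(t\rho,t\Lambda).\tag{1}$$
*Since $F_\alpha$ is nonincreasing in both arguments, $C_\alpha=F_\alpha$ at all but countably many points of every ray in the positive quadrant.*

The three quantities correspond to three attacks. The jammer can send noise adapted to the gains, which limits the rate to $J$. It can forge a codeword chosen in advance, which takes $B$ leaked bits per symbol and is possible only when that codeword does not depend on $\Omega$. Or it can forge whichever codeword is convenient, which takes $A-R$ bits per symbol.

The formulas become explicit in several cases. Write $\mu=\mathbb EG$, $v=\operatorname{Var}G$, and
$$\Lambda^*(\rho)=\mu^2P+\frac{vP}{1-2^{-2\rho}}.$$

**Corollary 2.**

*(a) For every gain law, $C_{\mathrm U}=0$ if $\Lambda>\Lambda^*(\rho)$. If $G$ is Gaussian with $v>0$, then $C_{\mathrm U}>0$ if $\Lambda<\Lambda^*(\rho)$.*

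*(b) If $G\equiv1$, then $C_{\mathrm K}=C\big(P/(\Lambda+\sigma^2)\big)$ for $\Lambda\le P$, and for $\Lambda>P$,*
$$C_{\mathrm K}=\min\left\{C\Big(\frac P{\Lambda+\sigma^2}\Big),\ \Big|\frac12\log\frac{\Lambda}{\Lambda-P}-\rho\Big|^+\right\}.$$

*(c) Fix any gain law, $P$, $\sigma^2$ and $\beta>0$. Let $\Lambda\to\infty$ with $\rho=\beta\lambda$, where $\lambda=P\log e/(2\Lambda)$. Then*
$$\frac{C_{\mathrm K}}{\lambda}\to|\mathbb EG^2-\beta|^+,\qquad
\frac{C_{\mathrm U}}{\lambda}\to\begin{cases}\mathbb EG^2-\beta,&\beta<v,\\0,&\beta>v.\end{cases}$$

For $v>0$, the threshold $\Lambda^*(\rho)$ decreases from $\infty$ to $P\,\mathbb EG^2$ as $\rho$ grows. These endpoints are the thresholds in [1] for unknown and known gains. Part (c) says that, under strong jamming, each leaked bit costs one message bit to first order. Without a key, the normalized capacity then drops from $\mu^2$ to zero at $\beta=v$.

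The same phenomenon occurs on discrete channels. Let $\Gamma(y|x,s)$ be an AVC with finite alphabets and no cost constraints. The encoder and decoder share $K$, and the state sequence is any function of $K$ with at most $2^{n\rho}$ values. A channel $Q(s|x)$ is *symmetrizing* if $\sum_s\Gamma(y|x,s)Q(s|x')$ is symmetric in $(x,x')$. For an input law $p$, let
$$J(p)=\min_q I\Big(p,\sum_s q(s)\Gamma(\cdot|\cdot,s)\Big),\qquad A(p)=\min_{Q\text{ symmetrizing}}I(p,Q),$$
with $A=\infty$ if no such $Q$ exists.

**Theorem 3.** *For every $\rho>0$, the average-error capacity of this channel is*
$$\max_p\ \min\{J(p),\,|A(p)-\rho|^+\}.$$

For large $\rho$ this is the keyless capacity of [5]. Data processing gives $A(p)\ge J(p)$, so as $\rho\downarrow0$ it tends to the keyed capacity of [2]. For the adder channel $Y=X+S$ with $X,S\in\{0,1\}$, it equals $\min\{\frac12,|1-\rho|^+\}$.

## IV. Auxiliary Results and Tools

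We use the Donsker–Varadhan inequality: in nats, $D(Q\|Q')\ge\mathbb E_Qf-\ln\mathbb E_{Q'}e^f$. We also use the joint lower semicontinuity of divergence under weak convergence [17]. It implies that upper bounds on mutual information pass to weak limits. Independence and upper bounds on second moments pass to weak limits as well.

The first two lemmas serve the converse.

**Lemma 4.** *Fix a code, let $2^{n\rho}\ge4$, and let $e(\mathbf s,\omega)$ be the error probability when $\mathbf S=\mathbf s$ and $\Omega=\omega$. Let $r$ be a probability measure on signals. Suppose that $0\le f(\mathbf s,\omega)\le2^{n\rho-2}$, that $\int f(\mathbf s,\omega)\,r(d\mathbf s)\le1$, and that $f=0$ when $\|\mathbf s\|^2>n\Lambda$. Then*
$$\mathbb E\int f(\mathbf s,\Omega)\,e(\mathbf s,\Omega)\,r(d\mathbf s)\le2P_e^{(n)}.$$
*In particular, if $P_e^{(n)}\to0$, the error probability also vanishes when each $S_i$ is drawn independently from $G_i$ through a fixed kernel with $I(G;S)<\rho$ and $\mathbb ES^2<\Lambda$.*

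**Lemma 5.** *Let $\mathbf X$ be a function of $(M,\Omega)$ with $\|\mathbf X\|^2\le nP$, and let $X\in\mathcal P$. Generate $Z$ from $G$ through a kernel with $\mathbb EZ^2<\infty$. Given $(M,\Omega)$, generate the $Z_i$ independently from the $G_i$ through the same kernel. Let $h(g,x,z)$ be measurable and continuous in $x$, with $|h|\le c(1+|g|+|z|)(1+|x|)$. For each $\delta>0$ there is a neighborhood $\mathcal O$ of the law of $(G,X)$ such that*
$$\mathbb P\Big\{\hat P_{\mathbf G,\mathbf X}\in\mathcal O,\ \Big|\frac1n\sum_i h(G_i,X_i,Z_i)-\mathbb Eh(G,X,Z)\Big|>\delta\Big\}\to0 .$$

For achievability, let $\epsilon=n^{-1/2}$. Fix nondecreasing quantizers on $\mathbb R$ that take at most $\log n$ values and converge to the identity uniformly on compact sets. The empirical mutual information $\hat I$ always refers to quantized sequences. The number of joint types of six quantized sequences is at most some $\tau=2^{o(n\epsilon)}$.

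For a sequence $\mathbf a$ whose nominal quantized letter law is $p$, let $\hat D(\mathbf a;\mathbf b)$ be the divergence of the quantized joint type from the product of $p$ and the type of $\mathbf b$. Then $\hat D\ge\hat I$. We omit $\mathbf b$ when it is empty. If $\mathbf A$ is i.i.d. with its nominal law and $\mathbf b$ is fixed, the method of types [18] gives
$$\mathbb P\{\hat D(\mathbf A;\mathbf b)\ge t\}\le\tau2^{-nt}.\tag{2}$$

The next lemma is a version of the codebook lemma of [5] for slowly growing alphabets.

**Lemma 6.** *Let $R>0$ and $N=\lceil2^{nR}\rceil$. Draw $\mathbf u(1),\dots,\mathbf u(N)$ independently and uniformly from $[0,1]^n$. With probability tending to one, the following hold for every tuple $\mathbf b$ of at most four sequences.*

*(i) For every $t\ge0$, at most $2^{n(|R-t|^++\epsilon)}$ indices $m$ have $\hat D(\mathbf u(m);\mathbf b)\ge t$.*

*(ii) For at most $4N/n$ indices $m$, there is an $m'\ne m$ with*
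$$\hat I(\mathbf u(m');\mathbf b)<R\quad\text{and}\quad\hat I(\mathbf u(m');\mathbf u(m),\mathbf b)>R+2\epsilon .$$

## V. Capacity Proof for the Fading Channel

### A. Converse Proof

Case C follows from case N. Fix $t<1$, put $(\rho',\Lambda')=(t\rho,t\Lambda)$, and let $R>R'>F_\alpha(\rho',\Lambda')$. Suppose there are codes of rate $R$ with $P_e^{(n)}\to0$, and write $\mathbf X=\mathbf x(M,\Omega)$.

Let $\gamma=\mathbb EG^2$ in cases U and K, and $\gamma=\operatorname{ess\,sup}G^2$ in case N. Fix a small $\theta>0$. Constants in $O(\theta)$ depend only on $R,\rho,P,\Lambda$ and, when it is finite, $\gamma$.

*An input law for the code.* In cases U and K, let
$$E_n=\{\|\mathbf G\circ\mathbf X\|^2\le n(\gamma P+\theta)\}.$$
By Markov's inequality, $\mathbb P(E_n)$ is bounded away from zero. In case N, let $E_n$ be the sure event.

With probability tending to one, $\hat P_{\mathbf G,\mathbf X}$ lies in the compact set of laws with $\int g^2\le\mathbb EG^2+1$ and $\int x^2\le P$. A finite covering argument therefore gives a pair $(G,X)$ such that
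$$\limsup_n\mathbb P\{E_n,\ \hat P_{\mathbf G,\mathbf X}\in\mathcal O\}>0\tag{3}$$
for every neighborhood $\mathcal O$ of its law. By the law of large numbers, $X\in\mathcal P$. In cases U and K we have $X\in\mathcal P_0$, because $\mathbf X$ is independent of $\mathbf G$.

Codewords may carry energy in a few large symbols, which the law of $X$ does not record. To account for this, let $X_\theta=X$ with probability $1-\theta$. Otherwise let $X_\theta=\pm\kappa\,1\{G\in\mathcal G\}$, with an independent fair sign and with $\kappa$ chosen so that $\mathbb EX_\theta^2=P$. Here
$$\mathcal G=\begin{cases}\mathbb R,&\text{cases U and K},\\ \{g:g^2>\gamma-\theta\},&\text{case N with }\gamma<\infty,\\ \{g:g^2>\Lambda/(\theta P)\},&\text{case N with }\gamma=\infty.\end{cases}$$
The added component has energy at least $\theta P$. So if $\gamma=\infty$, then $\mathbb E\operatorname{Var}(GX_\theta|G)>\Lambda$, and $X_\theta$ has no forgery.

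Since $R'>F_\alpha(\rho',\Lambda')$, at parameters $(\rho',\Lambda')$ the input $X_\theta$ admits one of the following:

1. a noise-like $S$ with $I(X_\theta;GX_\theta+S+V|G)<R'$;
2. a forgery $S$ with $I(G,X_\theta;S)<R'+\rho'$;
3. in case U, a forgery $S$ with $I(G;S|X_\theta)<\rho'+\theta$.

Hold fixed the kernel from $G$ to $S$ in alternative 1, and the kernel from $G$ to $W=S-GX_\theta$ in alternatives 2 and 3. Each of the three informations is then nonnegative and concave in the conditional law of the input given $G$. Replacing $X_\theta$ by $X$ therefore increases it by at most a factor $1/(1-\theta)$.

We will use reference densities of the form
$$r=(1-\theta)p+\theta\,p_{\mathrm{Cauchy}},\tag{4}$$
where $p$ is a bounded continuous density. Then $-\log r\le-\log p+O(\theta)$, and $|\log r|$ grows at most logarithmically. Densities evaluated at sequences are products over the coordinates.

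*Alternative 1.* Generate $\mathbf S$ memorylessly from $\mathbf G$. By Lemma 4 the error probability vanishes.

Put $Z=S+V$, with conditional density $p(z|g)$. Form $r(y|g)$ as in (4) from the conditional density of $GX+Z$ given $G$. Apply the law of large numbers to $\log p(Z_i|G_i)$, and Lemma 5 to $\log r(gx+z|g)$. For small enough $\mathcal O$, on the event in (3) and outside an event of vanishing probability,
$$\frac1n\log\frac{p(\mathbf Z|\mathbf G)}{r(\mathbf Y|\mathbf G)}\le R'+O(\theta)<R-\theta.\tag{5}$$
As in [16], the probability that (5) holds and decoding is correct is at most
$$\frac{2^{n(R-\theta)}}N\,\mathbb E\sum_m\int_{\{\mathbf y:\Theta(\mathbf y,\Omega)=m\}}r(\mathbf y|\mathbf G)\,d\mathbf y\le2^{-n\theta}.$$
This contradicts (3).

*Alternatives 2 and 3.* Here $\gamma<\infty$. Add an independent $\mathcal N(0,\theta)$ variable to $W$, and hence to $S$. No information increases, $\mathbb ES^2\le\Lambda'+\theta$, and $W$ now has a bounded conditional density $p(w|g)$. Generate $\mathbf W$ memorylessly from $\mathbf G$, and set
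$$\mathbf S(m)=\mathbf G\circ\mathbf x(m,\Omega)+\mathbf W.$$

We first check the power of this signal. Let $\mathcal E=\gamma P-\mathbb E[(\gamma-G^2)X^2]$. The construction of $X_\theta$ gives $\mathcal E-\theta P\le\mathbb EG^2X_\theta^2\le\gamma P$. In particular, $\mathbb EW^2$ is bounded in terms of $\gamma,P,\Lambda$. Expanding $\mathbb E(GX_\theta+W)^2$ yields
$$\mathcal E+2\,\mathbb EGXW+\mathbb EW^2\le\Lambda'+O(\theta).$$

For small $\mathcal O$, the event in (3) implies $\|\mathbf G\circ\mathbf X\|^2\le n(\mathcal E+\theta)$. In cases U and K this is the definition of $E_n$. In case N it follows from $\|\mathbf X\|^2\le nP$ and the lower semicontinuity of $\int|\gamma-g^2|^+x^2\,d\hat P$.

For the cross term, apply Lemma 5 to $gxw\,1\{|w|\le k\}$. The remainder is small for large $k$ by Cauchy–Schwarz and the bound on $\|\mathbf G\circ\mathbf X\|^2$. Hence, on the event in (3) and outside an event of vanishing probability, $m=M$ satisfies
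$$\|\mathbf S(m)\|^2\le n\Lambda.\tag{6}$$

Next we bound the likelihood ratio. In alternative 2, form $r(s)$ as in (4) from the density of $GX+W$. In alternative 3, form $r(s|x)$ from the density of $Gx+W$. The law of large numbers and Lemma 5 show that, in the same sense as (6), $m=M$ satisfies
$$p(\mathbf W|\mathbf G)\le\begin{cases}N\,2^{n\rho-2}\,r(\mathbf S(m))&\text{in alternative 2},\\ 2^{n\rho-2}\,r(\mathbf S(m)|\mathbf x(m))&\text{in alternative 3}.\end{cases}\tag{7}$$
Indeed, the normalized logarithms of the ratios $p/r$ are at most $R'+\rho'+O(\theta)$ and $\rho'+O(\theta)$, respectively.

In alternative 2 we also need the forgery to identify its own message. Generate $\tilde{\mathbf X}$ memorylessly from $\mathbf G$ using the kernel of $X_\theta$. Then $\mathbf G\circ\tilde{\mathbf X}+\mathbf W$ is a memoryless jamming signal covered by Lemma 4. The channel output under this signal is
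$$\mathbf S(M)+\mathbf G\circ\tilde{\mathbf X}+\mathbf V,$$
which can be simulated from $(\mathbf S(M),\Omega)$. So there is a function $\phi$ such that, with probability tending to one, $m=M$ satisfies
$$\phi(\mathbf S(m),\Omega)=m.\tag{8}$$

Call $m$ *usable* for $(\Omega,\mathbf W)$ if it satisfies (6), (7) and, in alternative 2, (8). By (3), $p_n=\mathbb P\{M\text{ is usable}\}$ has a positive limit superior.

Let $M'$ be an independent uniform message. Given $\Omega$, the law of $\mathbf S(M')$ restricted to the event that $M'$ is usable has density
$$\frac1N\sum_m p\big(\mathbf s-\mathbf G\circ\mathbf x(m,\Omega)\,\big|\,\mathbf G\big)\,1\{m\text{ is usable}\},\tag{9}$$
where the $m$th indicator is evaluated at $\mathbf W=\mathbf s-\mathbf G\circ\mathbf x(m,\Omega)$.

In alternative 2, only $m=\phi(\mathbf s,\Omega)$ contributes, so (9) is at most $2^{n\rho-2}r(\mathbf s)$. This is where the factor $N$ in (7) cancels. In alternative 3, (9) is at most $2^{n\rho-2}N^{-1}\sum_m r(\mathbf s|\mathbf x(m))$. In both cases the bound is $2^{n\rho-2}$ times a probability density that does not depend on $\Omega$, so Lemma 4 applies.

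With jamming signal $\mathbf S(M')$, the output
$$\mathbf Y=\mathbf G\circ\mathbf x(M,\Omega)+\mathbf G\circ\mathbf x(M',\Omega)+\mathbf W+\mathbf V$$
is symmetric in $M$ and $M'$. Therefore
$$
\begin{aligned}
2P_e^{(n)}&\ge\mathbb P\{M'\text{ usable},\ \Theta(\mathbf Y,\Omega)\ne M\}\\
&\ge\tfrac12\,\mathbb P\{M\text{ and }M'\text{ usable},\ M\ne M'\}\ \ge\ \tfrac12\big(p_n^2-1/N\big).
\end{aligned}\tag{10}
$$
The last step is Jensen's inequality, since $M$ and $M'$ are i.i.d. given $(\Omega,\mathbf W)$. This contradicts $P_e^{(n)}\to0$. Letting $t\uparrow1$ gives the upper bound in (1).

### B. Achievability Proof

Let $0<R<F_\alpha(\rho,\Lambda)$. In cases C and N we first allow a key, and remove it at the end. For that purpose we design the code against $2^{(n+1)\rho}$ signals of energy at most $(n+1)\Lambda$.

Write an input as $X=\chi(U,G)$, where $U$ is uniform on $[0,1]$ and independent of $G$. In cases U and K, $\chi$ does not depend on $g$. Call $\chi$ *safe* if the following hold for every feasible $S$ jointly distributed with $(U,G)$.

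- (S1) If $U$ is independent of $(G,S)$, then $I(U;G,\,G\chi(U,G)+S+V)>R$.
- (S2) If $U$ is independent of $(G,\,S-G\chi(U,G))$, then $I(U,G;S)>R+\rho$. In case U, also $I(G;U,S)>\rho$.

By the definition of $F_\alpha$ and data processing, there is a safe $\chi$ with $\mathbb E\chi^2\le P$.

We may assume that $\chi$ is bounded and continuous, with $\mathbb E\chi^2<P$. To see this, take such functions $\chi_k\to\chi$ in $L^2$, not depending on $g$ in cases U and K. Suppose infinitely many are unsafe, with witnesses $S_k$. The laws of $(U,G,\chi_k(U,G),S_k)$ are tight. Along a subsequence on which the same condition fails, a weak limit shows that $\chi$ is unsafe, a contradiction.

*Codebook generation:* Draw the sequences $\mathbf u(m)$ as in Lemma 6. In case U, fix a realization satisfying that lemma. In the other cases, generate them from the key.

*Encoding:* Let $x_i(m)=\chi(u_i(m),g_i)$. The transmitter sends these symbols, switching to zeros if the next one would violate the power constraint.

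*Decoding:* Let $\mathcal K$ be the set of laws of $(U,G,G\chi(U,G)+S+V)$ for feasible $S$, with $U$, $V$ and $(G,S)$ independent. This set is compact. For a sequence $\eta_n\to0$ specified below, form the list
$$\mathscr L=\{m:\ d(\hat P_{\mathbf u(m),\mathbf g,\mathbf y},\mathcal K)\le\eta_n\}.$$
For $m\ne m'$, put $\mathbf w=\mathbf y-\mathbf g\circ\mathbf x(m)-\mathbf g\circ\mathbf x(m')$ and
$$\Delta(m,m')=d\big(\hat P_{\mathbf u(m),\mathbf u(m'),\mathbf g,\mathbf w},\ \hat P_{\mathbf u(m)}\times\hat P_{\mathbf u(m'),\mathbf g,\mathbf w}\big).$$
The decoder outputs an $m\in\mathscr L$ that minimizes $\max_{m'\in\mathscr L\setminus\{m\}}\Delta(m,m')$.

*Analysis of the probability of error:* Put $\delta=5\epsilon$ and $\mathbf u=\mathbf u(M)$. Call a realization *regular* if (R1) holds, and (R2) and (R3) hold for every $\mathbf u'=\mathbf u(m')$ with $m'\ne M$.

- (R1) $\|\mathbf s\|^2\le(n+1)\Lambda$ and $\hat I(\mathbf g;\mathbf s)\le\rho+\delta$. Each of $\hat D(\mathbf g)$, $\hat D(\mathbf v;\mathbf g,\mathbf s)$ and $\hat D(\mathbf u;\mathbf g,\mathbf s,\mathbf v)$ is at most $\delta$.
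- (R2) Either $\hat I(\mathbf u';\mathbf u,\mathbf g,\mathbf s,\mathbf v)\le R+\delta$, or both $\hat D(\mathbf v;\mathbf u',\mathbf g,\mathbf s)$ and $\hat D(\mathbf u;\mathbf u',\mathbf g,\mathbf s,\mathbf v)$ are at most $\delta$.
- (R3) Either $\hat I(\mathbf u',\mathbf g;\mathbf s)\le R+\rho+\delta$, or we are in case U and $\hat I(\mathbf g;\mathbf u',\mathbf s)\le\rho+\delta$.

We show that the realization is regular with probability $1-o(1)$, uniformly over strategies. Note that $M$ and $\mathbf V$ are independent of each other and of $(\Omega,\mathbf S)$, and that $\mathcal S$ does not depend on $\Omega$.

For (R1), the bound on $\hat I(\mathbf g;\mathbf s)$ follows from (2) and a union bound over $\mathcal S$. The next two bounds follow from (2), and the last from Lemma 6(i).

For (R3) with a key, each pair $(\mathbf u(m'),\mathbf G)$ is i.i.d. over time. Apply (2) and a union bound over all $m'$ and all $\mathbf s\in\mathcal S$.

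For (R3) in case U, group the codewords by the value $t=\hat I(\mathbf u';\mathbf s)$. Lemma 6(i), (2) and a union bound show that, with probability $1-o(1)$,
$$\hat I(\mathbf g;\mathbf u',\mathbf s)\le\rho+|R-t|^++2\epsilon$$
for all $m'$ and all $\mathbf s\in\mathcal S$. If $t\ge R$, this is the second alternative. If $t<R$, the first follows from $\hat I(\mathbf u',\mathbf g;\mathbf s)\le t+\hat I(\mathbf g;\mathbf u',\mathbf s)$.

For (R2), now let $t=\hat I(\mathbf u';\mathbf g,\mathbf s)$. The same grouping argument gives, with probability $1-o(1)$,
$$\hat D(\mathbf v;\mathbf u',\mathbf g,\mathbf s)\le|R-t|^++2\epsilon\quad\text{for all }m'.\tag{11}$$
Put $\mathbf b=(\mathbf g,\mathbf s,\mathbf v)$. By Lemma 6(ii), outside probability $4/n$, the first alternative holds for every $m'\neq M$ with $\hat I(\mathbf u';\mathbf b)<R$.

By Lemma 6(i), there are at most $2^{n\epsilon}$ other indices $m'$. For each of them, at most $2^{n(R-2\epsilon)}$ messages $m$ have $\hat D(\mathbf u(m);\mathbf u',\mathbf b)\ge3\epsilon$. So, outside probability $2^{-n\epsilon}$, all of them satisfy $\hat D(\mathbf u;\mathbf u',\mathbf b)<3\epsilon$. If $t\ge R$, this and (11) give the second alternative. If $t<R$, they give the first:
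$$\hat I(\mathbf u';\mathbf u,\mathbf b)=t+\hat I(\mathbf u';\mathbf v|\mathbf g,\mathbf s)+\hat I(\mathbf u';\mathbf u|\mathbf b)\le R+5\epsilon .$$

It remains to show that, for large $n$, every regular realization is decoded correctly.

Take any sequence of regular realizations with $n\to\infty$, and any choices $m'\ne M$. By (R1) and Pinsker's inequality, the empirical laws of $(\mathbf u,\mathbf u',\mathbf g,\mathbf s,\mathbf v)$ are tight. Their quantized versions have the same limit points. Every limit point $(U,U',G,S,V)$ therefore has three properties.

- (L1) $U$, $V$ and $(G,S)$ are independent, $U,V,G$ have their nominal laws, and $S$ is feasible.
- (L2) Either $I(U';U,G,S,V)\le R$, or $U$, $V$ and $(U',G,S)$ are independent.
- (L3) Either $I(U',G;S)\le R+\rho$, or we are in case U and $I(G;U',S)\le\rho$.

Property (L1) uses only (R1), and it has two consequences. First, $\|\mathbf x(M)\|^2/n\to\mathbb E\chi^2<P$ uniformly, so the encoder does not truncate for large $n$. Second, define $\eta_n$ as the supremum of $d(\hat P_{\mathbf u,\mathbf g,\mathbf y},\mathcal K)$ over all tuples satisfying (R1), with $y_i=g_i\chi(u_i,g_i)+s_i+v_i$. Then $\eta_n\to0$, and $M\in\mathscr L$.

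Suppose now that, for infinitely many $n$, some regular realization is decoded as $\hat m\ne M$. Choose any $m'\in\mathscr L\setminus\{M\}$ and pass to a limit. With $Y=G\chi(U,G)+S+V$, the law of $(U',G,Y)$ lies in $\mathcal K$. By (S1),
$$I(U';U,G,S,V)\ge I(U';G,Y)>R,$$
so the second alternative of (L2) holds.

The residual $\mathbf w$ corresponds in the limit to $W+V$, where $W=S-G\chi(U',G)$. Hence $U$ is independent of $(U',G,W+V)$. Since the choice of $m'$ was arbitrary,
$$\max_{m'\in\mathscr L\setminus\{M\}}\Delta(M,m')\to0 .$$
By the decoding rule, $\Delta(\hat m,M)\to0$ as well.

Take a limit with $m'=\hat m$. Then $U'$ is uniform and independent of $(G,W+V)$. Also, $V$ is independent of $(U',G,W)$, and its characteristic function has no zeros. Dividing by that function shows that $U'$ is independent of $(G,W)$. Now (S2), applied to $(U',G,S)$, contradicts (L3). Thus $P_e^{(n)}\to0$.

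Finally, in cases C and N, prepend one channel use with input zero. Since $P_G$ has no atoms, applying its distribution function to that first gain gives a uniform key. Both terminals know this key, and it is independent of the later gains. The encoder is causal, and the code was designed for the jammer's budget over $n+1$ uses. This proves Theorem 1. ∎

## VI. Capacity Proof for Discrete Channels

### A. Converse Proof

Suppose codes of rate $R>\max_p\min\{J(p),|A(p)-\rho|^+\}$ have vanishing error. By compactness, there is a $p$ such that, for every neighborhood $\mathcal O$ of $p$, the probability $p_n$ that the type of $\mathbf x(M,K)$ lies in $\mathcal O$ has a positive limit superior.

If $R>J(p)$, let the jammer use i.i.d. states from the minimizing $q$. Let $r$ be a full-support law close to the resulting output law. For small $\mathcal O$ and $\theta$, Chebyshev's inequality bounds the normalized log-likelihood ratio against $r$ by $R-\theta$ with high probability on types in $\mathcal O$. The argument following (5) gives a contradiction.

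Otherwise, $I(p,Q)<R+\rho$ for some symmetrizing $Q$. Draw $\mathbf S(m)$ from $Q^n(\cdot|\mathbf x(m,K))$.

Fix an input letter $x_0$, and feed the constant input $x_0$ and the states $\mathbf S(M)$ to the channel. By symmetry, the output has the same conditional law as the output for input $\mathbf x(M,K)$ and i.i.d. states from $Q(\cdot|x_0)$. So a function $\phi(\mathbf S(M),K)$ recovers $M$ with vanishing error.

Let $r$ be a full-support law close to $\sum_xp(x)Q(\cdot|x)$. Call $m$ usable if $\phi(\mathbf S(m),K)=m$ and
$$Q^n(\mathbf S(m)|\mathbf x(m,K))\le N2^{n\rho-2}r(\mathbf S(m)).$$
For small $\mathcal O$, the probability that a uniform message has its type in $\mathcal O$ but is not usable tends to zero.

As in (9), Lemma 4, now without a power constraint, applies to $\mathbf S(M')$ restricted to usable $M'$. Given $K$, the law of the output is symmetric in $M$ and $M'$. Consequently
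$$2P_e^{(n)}\ge\mathbb P\{\text{both types lie in }\mathcal O,\ \Theta\ne M\}-o(1)\ge\tfrac12\big(p_n^2-1/N\big)-o(1),$$
a contradiction.

### B. Achievability Proof

The function $J$ is continuous, and $A$ is continuous or identically infinite. So it suffices to achieve $0<R<\min\{J(p),A(p)-\rho\}$ for $p$ of full support.

Write the channel as $Y=f(X,S,V)$ with independent finite-valued noise $V$. Use the keyed scheme of Sec. V-B with codewords i.i.d. from $p$, without gains, quantization or power constraints. Lemma 6 and the regularity argument rest only on (2), so they remain valid.

Let $\mathcal K$ be the set of laws of $(X,Y)$ with $X\sim p$ and $S$ independent of $X$. Let $\Delta(m,m')$ be the distance from the joint type of $(\mathbf x(m),\mathbf x(m'),\mathbf y)$ to the compact set of laws
$$p(x)p(x')\sum_s\Gamma(y|x,s)Q(s|x'),\qquad I(p,Q)\le R+\rho .$$

As before, $R<J(p)$ forces the second alternative of (L2) for every competitor in the list. Together with (L3), this gives $\max_{m'}\Delta(M,m')\to0$ on regular realizations.

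If errors occurred on regular realizations for infinitely many $n$, then both $\Delta(M,\hat m)$ and $\Delta(\hat m,M)$ would tend to zero. In the limit we would obtain $Q,Q'$, each with mutual information at most $R+\rho$, such that
$$\sum_s\Gamma(y|x,s)Q(s|x')=\sum_s\Gamma(y|x',s)Q'(s|x)\quad\text{for all }x,x',y .$$
Then $(Q+Q')/2$ is symmetrizing, and convexity gives $A(p)\le R+\rho$. This contradiction proves Theorem 3. ∎

## VII. Proof of Corollary 2

*Upper bounds.* Put $\bar P=P\,\mathbb EG^2$. Independent Gaussian jamming shows that $J(X)\le\mathbb E\,C(G^2P/(\Lambda+\sigma^2))$ for $X\in\mathcal P_0$.

For $\Lambda>\bar P$, let $S=GX+W$ with independent $W\sim\mathcal N(0,\Lambda-\bar P)$. Then $\mathbb ES^2\le\Lambda$, and
$$I(G,X;S)\le a:=C\Big(\frac{\bar P}{\Lambda-\bar P}\Big),\qquad I(G;S)\le I(G;S|X)\le b:=C\Big(\frac{vP}{\Lambda-\bar P}\Big).$$

If $I(G;S)\le\rho$, then $S$ is a forgery and $A(X)\le a$. Otherwise we use $W$ as a noise-like variable and get
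$$J(X)\le I(X;S|G)=I(G,X;S)-I(G;S)<a-\rho.$$
If $b\le\rho$, then $S$ is a forgery and $B(X)\le\rho$. Since $a$ and $b$ are continuous in $\Lambda$, (1) gives
$$C_{\mathrm U}\le C_{\mathrm K}\le|a-\rho|^+,\qquad C_{\mathrm U}=0\ \text{ if }\rho>b.\tag{12}$$
For $\Lambda>\bar P$, the condition $\rho>b$ is equivalent to $\Lambda>\Lambda^*(\rho)$. Also $a/\lambda\to\mathbb EG^2$ and $b/\lambda\to v$ as $\Lambda\to\infty$. This gives all the upper bounds.

*Part (a).* By monotonicity, assume $\bar P<\Lambda<\Lambda^*(\rho)$. Take $X=\pm\sqrt P$ with equal probabilities. A forgery has the form $GX+W$, with $X$ independent of $(G,W)$ and $w:=\operatorname{Var}W\le\Lambda-\bar P$. Let $c=\operatorname{Cov}(G,W)$.

If $c^2=vw$, then $W$ is affine in $G$, and $I(G;S|X)=\infty$. Otherwise we use the bound $I(G;T)\ge-\frac12\log(1-\operatorname{corr}(G,T)^2)$, valid for Gaussian $G$. Averaging over the two signs gives
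$$I(G;S|X)\ge\frac14\log\frac{(vP+w)^2-4Pc^2}{(w-c^2/v)^2}\ge C\Big(\frac{vP}{w}\Big)\ge b.$$
The middle step holds because $(vP+w)^2\ge4vPw$, so the numerator is at least $(vP+w)^2(1-c^2/(vw))$. Hence $A\ge B\ge b>\rho$.

For noise-like $S$, let $T=\operatorname{sgn}(G)(GX+S+V)$. The Donsker–Varadhan inequality and $\cosh z\le e^{z^2/2}$ give
$$I(X;GX+S+V|G)\ge I(X;T)\ge\frac{\log e}2\,\frac{(\mathbb EXT)^2}{P\,\mathbb ET^2}\ge\frac{\log e}{2}\,\frac{P(\mathbb E|G|)^2}{\bar P+\Lambda+\sigma^2}.$$
Thus $J>0$, and $F_{\mathrm U}>0$.

*Part (b).* Take $X\sim\mathcal N(0,P)$. For a Gaussian input, Gaussian noise minimizes mutual information under a second-moment constraint. So $J=C(P/(\Lambda+\sigma^2))$. A forgery $X+W$ has $\mathbb EW^2\le\Lambda-P$. Hence $A\ge a$ if $\Lambda>P$, and $A=\infty$ otherwise.

*Part (c).* Take $X=\pm\sqrt P$ again. It suffices to show that $\liminf J/\lambda$ and $\liminf A/\lambda$ are at least $\mathbb EG^2$, and that $\liminf B/\lambda\ge v$.

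Write $T=GX+Z$, where $Z=S+V$ for $J$, and $Z=S-GX$ for $A$ and $B$. In each case $X$ is independent of $(G,Z)$, and $\mathbb ET^2$ and $\mathbb EZ^2$ are at most $\Lambda+O(1)$. The relevant information is the divergence of $P_{GXT}$ from $P_X\times P_{GT}$, $P_{GX}\times P_T$ or $P_G\times P_{XT}$, respectively.

Let $\psi$ be bounded, with $\mathbb E\psi(G)=0$ in the case of $B$. Let $c_k$ denote clipping to $[-k,k]$, and set
$$f=\psi(G)\,X\,c_k(T/\sqrt\Lambda)/\sqrt\Lambda .$$
Averaging over the sign of $X$ gives $\Lambda\,\mathbb Ef=P\,\mathbb E[\psi(G)G\zeta]$ for some $\zeta\in[0,1]$ that equals one when $|Z|+|G|\sqrt P\le k\sqrt\Lambda$. By Chebyshev's inequality and Cauchy–Schwarz,
$$\Lambda\,\mathbb Ef\ge P\,\mathbb E[\psi(G)G]-O(1/k).$$

Under each reference law, $f$ has mean zero and $\Lambda\,\mathbb Ef^2\le P\,\mathbb E\psi(G)^2+o(1)$. For $A$ and $B$, this holds because $G$ and $T$ are independent under the reference law. For $J$, replace $T$ by $S$ inside $c_k$, at a cost of $o(1)$, and apply Pinsker's inequality with $I(G;S)\le\rho\to0$.

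Since $|f|=O(\Lambda^{-1/2})$, the Donsker–Varadhan inequality shows that each information, divided by $\lambda$, is at least
$$2\,\mathbb E[\psi(G)G]-\mathbb E\psi(G)^2-O(1/k)-o(1),$$
uniformly in $S$. Let $\Lambda\to\infty$ and then $k\to\infty$. Finally let $\psi(G)$ tend in $L^2$ to $G$ for $J$ and $A$, and to $G-\mu$ for $B$. ∎

## VIII. Conclusion

Fading gains and secret keys protect against forgery only up to a definite leakage rate. Below that rate, the possibility of forgery can still be the active constraint, in which case it bounds the sum of the code rate and the leakage rate.

Theorem 1 leaves the capacity undetermined at the jumps of $F_\alpha$. Our converse also relies on a helper that sees the whole gain sequence in advance. A helper that must report causally, or that can also influence the gains, would be a natural next case.

## Appendix

*Proof of Lemma 4.* Let $L=\lceil2^{n\rho-2}\rceil$, and draw $L$ candidate signals independently from $r$. Given $\Omega=\omega$, the helper accepts each candidate $\mathbf s$ independently with probability $f(\mathbf s,\omega)/L$. It reports the first accepted candidate, and the jammer sends zero if there is none.

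After the candidates and the acceptance coins are fixed, this is a strategy with at most $L+1\le2^{n\rho}$ signals, all meeting the power constraint. Each trial succeeds with probability at most $1/L$. So the law of $\mathbf S$ given $\omega$ dominates
$$\frac fL\sum_{j=0}^{L-1}(1-1/L)^j\,r\ \ge\ \tfrac12 f\,r .$$
This proves the inequality.

For the last assertion, take $r=P_S^n$. Let $f$ be the density of $P_{S|G}^n$ with respect to $r$, set to zero where it exceeds $2^{n\rho-2}$ or the power constraint fails. By the law of large numbers, the discarded probability tends to zero. ∎

*Proof of Lemma 5.* Put $\xi=1+|g|+|z|$. Multiply $h$ by $1\{\xi\le k\}$ and by a continuous, compactly supported cutoff in $x$ that equals one on $[-k',k']$, where $k'\ge1$. By Cauchy–Schwarz, this changes the empirical average by at most
$$c(1+\sqrt P)\Big(\frac1n\sum_i\xi_i^2\,1\{\xi_i>k\}\Big)^{1/2}+\frac{2ckP}{k'}.$$
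The analogous bound holds for the expectation. Choosing $k$ and then $k'$ large, we may assume that $h$ is bounded and compactly supported in $x$.

Chebyshev's inequality, conditional on $(M,\Omega)$, lets us replace $h$ by $\bar h(g,x)=\mathbb E[h(g,x,Z)|G=g]$. The map $g\mapsto\bar h(g,\cdot)$ is integrable with values in the continuous functions on a compact interval. Hence there is a bounded, jointly continuous $h_0$ for which $\mathbb E\sup_x|\bar h(G,x)-h_0(G,x)|$ is arbitrarily small. The law of large numbers controls the empirical average of this error. For $h_0$, the claim follows from the definition of the weak topology. ∎

*Proof of Lemma 6.* There are at most $2^{O(n\log\log n)}$ quantized tuples $\mathbf b$. It therefore suffices to show that the failure probability for each is at most $2^{-2^{\Omega(\sqrt n)}}$.

For (i), only the at most $\tau$ values that $\hat D$ can take need to be considered as $t$. By (2), the count is binomial with mean at most $2\tau2^{n(R-t)}$. For large $n$, the threshold $\ell=2^{n(|R-t|^++\epsilon)}$ is at least $2e$ times this mean. The count thus exceeds $\ell$ with probability at most $2^{-\ell}\le2^{-2^{\sqrt n}}$.

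For (ii), call $m$ bad if a witness $m'<m$ exists and the first $m-1$ codewords satisfy the bounds in (i) for $\mathbf b$. Condition on those codewords. If $\hat I(\mathbf u(m');\mathbf b)=t<R$ and $m'$ is a witness, the chain rule gives
$$\hat D(\mathbf u(m);\mathbf u(m'),\mathbf b)>R-t+2\epsilon.$$
By (i) and (2), the conditional probability that $m$ is bad is at most
$$\sum_t2^{n(R-t+\epsilon)}\,\tau\,2^{-n(R-t+2\epsilon)}\le\tau^22^{-n\epsilon}\le1/n$$
for large $n$. Azuma's inequality shows that more than $2N/n$ indices are bad with probability at most $e^{-N/(2n^2)}$. Reversing the order of the codewords handles witnesses $m'>m$. Combining the two bounds with (i) proves (ii). ∎
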